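\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{continued}{Example \ref{Running} (continued)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\dimH}{\dim_{\mathcal H}}
\newcommand{\cb}{\overline{B}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
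\DeclareMathOperator{\inte}{int}

\title{Determining the Winner in Schmidt Games:\\ The Exact Dimension Threshold on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A criterion of Schmidt, extended to complete metric spaces by Bella\"iche and Rosenzweig, says that Player II wins the $(\alpha,\beta)$-Schmidt game when the Hausdorff dimension of the target set is below a bound given by a packing number. On the real line we replace this bound by the optimal threshold, for all $\alpha,\beta\in(0,1)$. The threshold is given by an extremal problem for trees that satisfy Kraft's inequality in a real base. We evaluate it in closed form on explicit regions of parameters, and find exactly when it equals the packing bound. In Euclidean space $\R^d$, for fixed $\alpha$ and $\beta$, we determine the threshold up to an additive $O(\log d)$. In complete metric spaces we show that a fractional packing suffices, and we disprove a conjecture of Bella\"iche and Rosenzweig on subgames in non-doubling spaces.
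\end{abstract}

\section{Introduction}

\paragraph{Schmidt games.}
In his work on badly approximable numbers, Schmidt (1966, \cite{Schmidt}) introduced the following game. Fix a complete metric space $X$, a target set $S\subseteq X$, and $\alpha,\beta\in(0,1)$. Write $\lambda:=\alpha\beta$.
\begin{itemize}
\item Player II opens with a closed ball $B_0$ of some radius $\rho>0$. Put $\rho_n:=\lambda^n\rho$.
\item In round $n\in\N:=\{0,1,\dots\}$, Player I picks a closed ball $A_n\subseteq B_n$ of radius $\alpha\rho_n$, and Player II replies with a closed ball $B_{n+1}\subseteq A_n$ of radius $\rho_{n+1}$.
\end{itemize}
The point common to all the balls is the \emph{outcome}. Player I wins if it lies in $S$, and Player II wins if it does not. The set $S$ is \emph{$(\alpha,\beta)$-winning} if Player I has a winning strategy.

\paragraph{How small can a winning set be?}
Bella\"iche and Rosenzweig (2026, \cite{BR}) studied when the Hausdorff dimension of the target decides an alternating-move game. For Schmidt games they proved the following theorem, which Schmidt had obtained in Hilbert spaces.

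\begin{theorem}[{\cite[Section 6.2]{BR}}]\label{Packing}
Let $X$ be a complete metric space and let $m\ge1$ be an integer. Assume that for some closed ball $\widetilde B$ of radius $\widetilde\rho$, each closed ball in $\widetilde B$ of radius $t<\widetilde\rho$ contains $m$ closed balls of radius $\beta t$ whose interiors are pairwise disjoint. If
\[
\dimH(S)<\frac{\log m}{\log(1/\lambda)},
\]
then Player II has a winning strategy.
\end{theorem}

We call the right-hand side the \emph{packing bound}. The best constant that could take its place is the \emph{threshold}
\[
\delta_X(\alpha,\beta):=\inf\{\dimH(S)\mid S\subseteq X\text{ is $(\alpha,\beta)$-winning}\}.
\]
For the Gale--Stewart game on the binary tree the corresponding bound is $\frac12$, and it is shown in \cite{BR} to be optimal. On the line one has $m=\lfloor1/\beta\rfloor$. This is the bound used for fixed parameters in the recent work of Neckrasov and Zhan (2024, \cite[Proposition 2.3]{NZ}) and of Tseng (2026, \cite[Theorem 7.1]{Tseng}). Schmidt \cite[Theorem 6]{Schmidt} also gave a version in which the disjoint balls are produced over several rounds, and Kleinbock and Weiss (2010, \cite{KW}) gave lower bounds in terms of a measure on the space. We know of no earlier determination of $\delta_\R$ for general parameters.

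\begin{example}\label{Running}
Let $X=\R$ and $\alpha=\frac12$. When $\beta>\frac12$, any two replies available to Player II overlap, and the packing bound is $0$. So Theorem~\ref{Packing} does not say who wins when $\beta=\frac58$ and $\dimH(S)=\frac14$.
\end{example}

\paragraph{Main result.}
We compute $\delta_\R(\alpha,\beta)$ for all parameters. Put
\[
\kappa:=\frac{1-\beta}{\beta(1-\alpha)},\qquad \Lambda:=\sum_{j\ge0}(\lambda\kappa)^j\in(1,\infty].
\]
The number $\kappa$ is the distance by which Player II can move the center of the ball, divided by the distance by which Player I can move it in response.

A \emph{tree} is a rooted tree in which every vertex has finitely many children, possibly none. The depth of a vertex $v$ is $|v|$, and the root has depth $0$. An \emph{antichain} is a set of vertices none of which is an ancestor of another. For real $\theta\ge1$, call a tree \emph{$\theta$-Kraft} if
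\[
\sum_{v\in\Pi}\theta^{-|v|}\le1\qquad\text{for every finite antichain }\Pi.
\]
Define
\[
w(T):=\sum_{v\in T}\lambda^{|v|},\qquad H(\theta):=\sup\{w(T)\mid T\text{ is $\theta$-Kraft}\},
\]
and
\[
\theta_*:=\inf\{\theta\ge1\mid H(\theta)\ge\Lambda\},\qquad \delta_*:=\frac{\log\theta_*}{\log(1/\lambda)}.
\]

\begin{theorem}\label{Main}
Let $\alpha,\beta\in(0,1)$. Then $\delta_\R(\alpha,\beta)=\delta_*$. More precisely:
\begin{enumerate}
\item If $S\subseteq\R$ and $\dimH(S)<\delta_*$, then Player II has a winning strategy, with any prescribed opening interval. When $\delta_*>0$ it is enough that $\HH^{\delta_*}(S)=0$.
\item Some $(\alpha,\beta)$-winning subset of $\R$ has Hausdorff dimension $\delta_*$.
\end{enumerate}
\end{theorem}

The trees enter as follows. Suppose that Player I wins whenever the center of Player II's ball lies in a given interval. One round earlier, she then wins from another interval, whose length is an affine function of the first length. She can also lay several intervals end to end. These two operations generate a tree, and the resulting length is proportional to $w(T)$. The condition $w(T)\ge\Lambda$ says that the interval is long enough to be used, and Kraft's inequality measures its cost in Hausdorff measure. For Item~1 we assign to every length its least cost, and show that Player II can use this cost as a potential. For Item~2 we turn an optimal tree into a Cantor set.

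The formula for $\theta_*$ is variational. It can be evaluated to any precision (Remark~\ref{Compute}), and on some regions of parameters it has a closed form.

\begin{theorem}\label{Values}
The number $\theta_*$ is a continuous function of $(\alpha,\beta)\in(0,1)^2$, with the following properties.
\begin{enumerate}
\item $\theta_*=1$ if and only if $\kappa\le1$, and $\theta_*=1/\lambda$ if and only if $\kappa\ge1/\lambda$.
\item If $1<\kappa<1/\lambda$, then $\kappa\le\theta_*\le\lceil\kappa\rceil$, and $\theta_*=\kappa$ exactly when $\kappa$ is an integer.
\item For an integer $2\le m<1/\lambda$, we have $\theta_*=m$ if and only if
\[
\frac1{1-m\lambda}-\frac{\lambda}{1-\lambda}\le\Lambda\le\frac1{1-m\lambda}.
\]
\item The packing bound on $\R$ equals $\delta_*$ if $\kappa\le\lfloor1/\beta\rfloor$, and is strictly smaller otherwise.
\end{enumerate}
\end{theorem}

The two extreme regions in Item~1 are Schmidt's trivial zones $2\beta\ge1+\alpha\beta$ and $2\alpha\ge1+\alpha\beta$.

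\begin{continued}
For $\alpha=\frac12$ we obtain these values.
\[
\begin{array}{c|c|c|c|l}
\beta&\kappa&\theta_*&\text{packing bound}&\delta_\R(\frac12,\beta)\\ \hline
2/5&3&3&\log_52\approx0.431&\log_53\approx0.683\\
1/2&2&2&1/2&1/2\\
6/11&5/3&2&0&\log_{11/3}2\approx0.533\\
5/8&6/5&\sqrt2&0&\log_{16/5}\sqrt2\approx0.298
\end{array}
\]
The first three rows follow from Theorem~\ref{Values}, and the last is verified in Section~\ref{Trees}. In particular, Player II wins when $\beta=\frac58$ and $\dimH(S)=\frac14$.
\end{continued}

\paragraph{Normed spaces.}
In higher dimensions we use volume as the potential.

\begin{theorem}\label{Normed}
Let $X$ be $\R^d$ with any norm, assume $\kappa>1$, and let
\[
s:=d\cdot\frac{\log\min\{\kappa,1/\lambda\}}{\log(1/\lambda)}.
\]
\begin{enumerate}
\item If $\HH^s(S)=0$, then Player II has a winning strategy, with any prescribed opening ball. Hence $\delta_X(\alpha,\beta)\ge s$.
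\item For the supremum norm, $\delta_X(\alpha,\beta)=s$ whenever $\kappa$ is an integer.
\item For the Euclidean norm, with an absolute constant $C$,
\[
s\le\delta_X(\alpha,\beta)\le s+\frac{\frac52\log d+C}{\log(1/\lambda)}.
\]
\end{enumerate}
\end{theorem}

When $\kappa\le1$ the threshold is $0$ for every norm. For fixed parameters with $1<\kappa\le1/\lambda$, the Euclidean packing bound falls short of the threshold by an amount linear in $d$ (Remark~\ref{Gap}).

\paragraph{Complete metric spaces.}
Without any linear structure, we can still weaken the hypothesis of Theorem~\ref{Packing}. The balls may overlap, and $m$ need not be an integer.

\begin{theorem}\label{Fractional}
Let $X$ be a complete metric space and let $m>1$ be real. Assume that for some closed ball $\widetilde B$ of radius $\widetilde\rho$, each closed ball in $\widetilde B$ of radius $t<\widetilde\rho$ contains a non-empty finite list of closed balls of radius $\beta t$, such that no point is interior to more than a fraction $1/m$ of the list. If $\dimH(S)<\log m/\log(1/\lambda)$, then Player II has a winning strategy that opens with $\widetilde B$.
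\end{theorem}

This contains Theorem~\ref{Packing}. It also contains the binary tree theorem of \cite{BR}: take the whole canopy as $\widetilde B$, with $\alpha=\beta=\frac12$ and $m=2$. We also show that the version of Theorem~\ref{Packing} for subgames, proved in \cite{BR} for doubling spaces and conjectured there in general, fails in $c_0$.

\paragraph{Potentials.}
We construct all strategies of Player II directly, with no appeal to Borel determinacy and no measurability assumption on $S$. Playing so as to keep a potential small is the method of Erd\H{o}s and Selfridge (1973, \cite{ES}). Kraizberg (2026, \cite{Kraizberg}) gave a criterion of this kind for open games on regular trees, and related it to Kraft's inequality for prefix codes. Sums of $\theta^{-|v|}$ over cutsets also define the branching number of Lyons (1990, \cite{Lyons}). Theorem~\ref{Normed} rests on a volume inequality of Kneser (1951, \cite{Kneser}) and Stach\'o (1976, \cite{Stacho}), and on a covering theorem of Rogers (1963, \cite{Rogers}). In Theorem~\ref{Fractional} we use the occasional concentric moves of \cite{BR}, where that device is credited to Das and Simmons.

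\paragraph{}
Section~\ref{Prelim} rewrites the game in terms of centers and collects facts on Hausdorff dimension. Section~\ref{Trees} studies Kraft trees. In Section~\ref{Winner} we prove a general criterion in terms of potentials and deduce Item~1 of Theorem~\ref{Main}. Section~\ref{Tight} constructs the matching winning sets and treats normed spaces. Section~\ref{Metric} concerns complete metric spaces. The proofs of Theorem~\ref{Values} and of the volume inequality are in the appendices.

\section{Preliminaries}\label{Prelim}

In this section we fix notation and record the elementary facts used later.

\subsection{Schmidt Games on Normed Spaces}

A move specifies a center as well as a ball. We write $x_n$ for the center of $A_n$ and $y_n$ for the center of $B_n$.

Let $X$ be $\R^d$ with a norm, let $\B$ be its closed unit ball, and put $r_n:=(1-\alpha)\rho_n$. Since $\alpha(1-\beta)\rho_n=\kappa r_{n+1}$, the rules of the game are equivalent to
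\begin{equation}\label{Rules}
\|x_n-y_n\|\le r_n,\qquad\|y_{n+1}-x_n\|\le\kappa r_{n+1}.
\end{equation}
The outcome is $\lim x_n=\lim y_n$. If $\kappa\le1$, Player I can choose $x_0\in\Q^d$ and keep this center forever, so $\delta_X(\alpha,\beta)=0$.

For $F\subseteq\R^d$ define
\[
E(F):=\{u\mid u+\kappa\B\subseteq F\},\qquad P(F):=\lambda E(F)+\B.
\]
Taking $u=x_n/r_{n+1}$ in \eqref{Rules}, we see that
\begin{equation}\label{Pre}
\frac{y_n}{r_n}\in P(F)\iff\text{Player I has a move that forces }\frac{y_{n+1}}{r_{n+1}}\in F.
\end{equation}
The map $P$ is monotone and $P(\emptyset)=\emptyset$. If $F$ is bounded and open, then so are $E(F)$ and $P(F)$, because $\B$ is compact.

\subsection{Hausdorff Dimension}

We write $\HH^s$ for the $s$-dimensional Hausdorff outer measure. For $s>0$, we have $\HH^s(S)=0$ if and only if, for every $\varepsilon>0$, the set $S$ is covered by countably many open balls whose radii $u_i\in(0,\varepsilon)$ satisfy $\sum_iu_i^s<\varepsilon$. This holds whenever $\dimH(S)<s$.

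If for every $n$ a set is covered by $O(\theta^n)$ balls of radius $O(\lambda^n)$, then its dimension is at most $\log\theta/\log(1/\lambda)$. The same bound holds for a countable union of such sets.

\begin{lemma}\label{Attained}
If $\delta:=\delta_X(\alpha,\beta)$ is finite, then some $(\alpha,\beta)$-winning set has dimension $\delta$.
\end{lemma}

\begin{proof}
For $i\ge1$ take a winning set $S_i$ of dimension less than $\delta+1/i$. Cover it by open balls whose radii, raised to the power $\delta+1/i$, have sum less than $2^{-i}$. Let $U_i$ be the union of these balls and let $S:=\bigcap_iU_i$. Then $\HH^t(S)=0$ for every $t>\delta$.

Player I follows a winning strategy for $S_1$ until a reply of Player II is contained in $U_1$. This happens after finitely many rounds, as $U_1$ is an open set containing $S_1$. She then regards this reply as an opening ball, switches to $S_2$, and so on. The outcome lies in $S$. So $S$ is winning, and its dimension is $\delta$.
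\end{proof}

\section{Kraft Trees}\label{Trees}

In this section we study the function $H$. Let $N_j$ denote the number of vertices of depth $j$, and let $T_v$ be the tree formed by $v$ and its descendants, rooted at $v$. Every level is an antichain, so a $\theta$-Kraft tree has $N_j\le\theta^j$.

To verify Kraft's inequality we use \emph{masses}: positive numbers $\mu(v)$ such that the root has mass $1$ and the masses of the children of each $v$ add up to $\mu(v)$. Every antichain has total mass at most $1$. So the tree is $\theta$-Kraft if $\mu(v)\ge\theta^{-|v|}$ for all $v$.

\begin{lemma}\label{Optimal}
Let $\theta\ge1$.
\begin{enumerate}
\item $\frac12\sum_{j\ge0}(\lambda\theta)^j\le H(\theta)\le\sum_{j\ge0}\lfloor\theta^j\rfloor\lambda^j$. If $\theta$ is an integer, then $H(\theta)=\sum_{j\ge0}(\lambda\theta)^j$.
\item If $\theta<1/\lambda$, there is a $\theta$-Kraft tree $T$ without leaves such that $w(T_v)\ge w(T)=H(\theta)$ for every vertex $v$.
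\item $H$ is strictly increasing on $[1,1/\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Item 1.} The upper bound follows from $N_j\le\theta^j$. For integer $\theta$ it is attained by the complete $\theta$-ary tree. For the lower bound, label the root with $1$, and give a vertex with label $t\in[1,2)$ exactly $\lfloor\theta t\rfloor$ children, each with label $\theta t/\lfloor\theta t\rfloor\in[1,2)$. Give a vertex $v$ with label $t$ the mass $t\theta^{-|v|}$. The tree is $\theta$-Kraft, and since level $j$ has total mass $1$, we get $N_j\ge\theta^j/2$.

\emph{Item 2.} Take $\theta$-Kraft trees whose weights tend to $H(\theta)$. For each $n$, their truncations to depth $n$ fall into finitely many isomorphism types. Along a diagonal subsequence all truncations stabilize, and they define a $\theta$-Kraft tree $T$. In a $\theta$-Kraft tree the vertices of depth greater than $n$ contribute at most $\sum_{j>n}(\lambda\theta)^j$ to $w$. Hence $w(T)=H(\theta)$.

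Suppose that $w(T_v)<w(T)$, and replace $T_v$ by a copy of $T$. This increases the weight. We claim that the new tree is $\theta$-Kraft, which is a contradiction. An antichain that misses the copy is an antichain of $T$. If an antichain meets the copy, its part inside the copy contributes at most $\theta^{-|v|}$, and its remaining part together with $v$ is an antichain of $T$. This proves the claim. Finally, $w(T_v)\ge H(\theta)\ge H(1)>1$, so no vertex is a leaf.

\emph{Item 3.} Let $\theta<\theta'<1/\lambda$, and attach one new leaf of depth $j$ to the tree of Item~2. For every antichain not containing the root, the sum in base $\theta'$ is at most $\theta/\theta'+(\theta')^{-j}$. This is less than $1$ for large $j$. Thus $H(\theta')\ge H(\theta)+\lambda^j$.
\end{proof}

\begin{corollary}\label{Bounds}
We have $\min\{\kappa,1/\lambda\}\le\theta_*\le\min\{\lceil\kappa\rceil,1/\lambda\}$. If $\lambda\kappa<1$, then $\theta_*<1/\lambda$, and $H(\theta)>\Lambda$ for all $\theta\in(\theta_*,1/\lambda)$.
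\end{corollary}

\begin{proof}
By Item~1 of Lemma~\ref{Optimal}, $H(\theta)<\Lambda$ for $1\le\theta<\min\{\kappa,1/\lambda\}$, and $H(\lceil\kappa\rceil)\ge\Lambda$. The same item shows that $H(\theta)\to\infty$ as $\theta\uparrow1/\lambda$. The last assertion follows from Item~3.
\end{proof}

\begin{remark}\label{Compute}
Restricting the supremum that defines $H(\theta)$ to trees of depth at most $n$ gives a finite problem. For $\theta<1/\lambda$ the error is at most $(\lambda\theta)^{n+1}/(1-\lambda\theta)$. Since $H$ is strictly increasing, a finite search locates $\theta_*$ to any given precision for rational $\alpha$ and $\beta$.
\end{remark}

\begin{continued}
Let $\alpha=\frac12$ and $\beta=\frac58$, so $\lambda=\frac5{16}$ and $\Lambda=1.6$. Consider the tree in which vertices of even depth have one child and vertices of odd depth have two. The masses $2^{-\lfloor|v|/2\rfloor}$ show that it is $\sqrt2$-Kraft, so
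\[
H(\sqrt2)\ge\frac{1+\lambda}{1-2\lambda^2}>1.63.
\]
For $\theta<\sqrt2$ we have $N_1,N_2\le1$, so
\[
H(\theta)\le1+\lambda+\lambda^2+\frac{(\sqrt2\lambda)^3}{1-\sqrt2\lambda}<1.57.
\]
Therefore $\theta_*=\sqrt2$.
\end{continued}

\section{Determining the Winner}\label{Winner}

In this section we show how a potential yields a winning strategy for Player II, and then build the optimal potential on the line.

\subsection{Main Principle}

Let $X$ be $\R^d$ with a norm.

\begin{definition}[$\theta$-potential]
Let $\theta>1$. A \emph{$\theta$-potential} is a function $\nu$ from the bounded open subsets of $X$ to $[0,\infty)$ that is monotone, finitely subadditive and translation invariant, satisfies $\nu(\emptyset)=0<\nu(\inte\B)$, and obeys
\[
\nu(P(F))\le\nu(F)/\theta\qquad\text{for every bounded open }F.
\]
\end{definition}

\begin{theorem}\label{Principle}
Suppose that a $\theta$-potential exists, and let $s:=\log\theta/\log(1/\lambda)$. If $\HH^s(S)=0$, then Player II has a winning strategy, with any prescribed opening ball.
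\end{theorem}

\begin{proof}
Fix the opening ball, of radius $\rho$. Let $R:=3/(1-\alpha)$, $c:=\nu(\inte\B)$, and $C:=\nu(\inte R\B)$. Take a cover of $S$ witnessing $\HH^s(S)=0$, and round each radius up to the nearest $\rho_n$. As $\rho_n^s=\rho^s\theta^{-n}$, we obtain points $z_i$ and integers $n_i\ge0$, for $i\in\N$, with
\[
S\subseteq\bigcup_i\cb(z_i,\rho_{n_i}),\qquad C\sum_i\theta^{-n_i}<c.
\]
Let $V_i$ be the open ball of radius $R$ about $z_i/r_{n_i}$. If the outcome lies in $\cb(z_i,\rho_{n_i})$, then $\|y_{n_i}-z_i\|\le2\rho_{n_i}$, and so $y_{n_i}/r_{n_i}\in V_i$. It therefore suffices for Player II to keep $y_{n_i}/r_{n_i}\notin V_i$ for every $i$.

For $N\in\N$ define bounded open sets $F^N_n$ by backward recursion. Put $F_n^N:=\emptyset$ for $n>\max_{i\le N}n_i$, and otherwise
\[
F^N_n:=P(F^N_{n+1})\cup\bigcup_{i\le N,\ n_i=n}V_i.
\]
This identity then holds for all $n$, and $F_n^N$ increases with $N$. By backward induction,
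\[
\nu(F^N_n)\le C\sum_{i\le N,\ n_i\ge n}\theta^{n-n_i}.
\]
In particular $\nu(F_0^N)<c$. A non-empty set $F_0^N$ would contain a translate of $\inte\B$, so $F^N_0=\emptyset$ for every $N$.

Let $F_n:=\bigcup_NF_n^N$. We show that Player II can maintain $y_n/r_n\notin F_n$, which holds for $n=0$. Assume that it holds for $n$, and let Player I move. The possible values of $y_{n+1}/r_{n+1}$ form a compact ball. If this ball were contained in $F_{n+1}$, it would be contained in a single $F^N_{n+1}$. Then \eqref{Pre} would give $y_n/r_n\in P(F^N_{n+1})\subseteq F_n$, a contradiction. So Player II has a reply outside $F_{n+1}$. Since $V_i\subseteq F_{n_i}$, he wins.
\end{proof}

\begin{example}\label{Trivial}
If $\kappa\ge1/\lambda$, then $P(F)\subseteq\lambda(E(F)+\kappa\B)\subseteq\lambda F$. Hence Lebesgue measure is a $\lambda^{-d}$-potential, and Theorem~\ref{Principle} applies with $s=d$.
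\end{example}

\subsection{Proof of Item 1 of Theorem~\ref{Main} Using Theorem~\ref{Principle}}

If $\theta_*=1$ there is nothing to prove. If $\lambda\kappa\ge1$, then $\delta_*=1$ and Example~\ref{Trivial} applies. So assume that $\lambda\kappa<1$ and $\theta:=\theta_*>1$. Then $\Lambda(1-\lambda\kappa)=1$. We construct a $\theta$-potential on $\R$.

A \emph{forest} $\FF$ is a finite disjoint union of finite trees, with depth measured within each component. Let
\[
w(\FF):=\sum_{v\in\FF}\lambda^{|v|},\qquad\gamma(\FF):=\max_{\Pi}\sum_{v\in\Pi}\theta^{-|v|},
\]
where $\Pi$ ranges over the antichains of $\FF$. Both quantities are additive under disjoint unions. For $L>0$ define the \emph{cost}
\[
f(L):=\inf\{\gamma(\FF)\mid w(\FF)\ge\Lambda L\}.
\]

\begin{lemma}\label{Cost}
The function $f$ is finite, nondecreasing, subadditive, and at least $1$. For every $L>\kappa$,
\[
f\bigl(1+\lambda(L-\kappa)\bigr)\le f(L)/\theta.
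\]
\end{lemma}

\begin{proof}
Forests of isolated roots show that $f$ is finite, and every non-empty forest has $\gamma\ge1$. Monotonicity is clear, and subadditivity follows by taking disjoint unions.

Let $L>\kappa$ and $w(\FF)\ge\Lambda L$. Form a tree $T$ by making the roots of $\FF$ the children of a new root. Then
\[
w(T)=1+\lambda w(\FF)\ge\Lambda(1-\lambda\kappa)+\lambda\Lambda L=\Lambda\bigl(1+\lambda(L-\kappa)\bigr)\ge\Lambda.
\]
An antichain of $T$ either consists of the root alone or is an antichain of $\FF$. Thus $\gamma(T)=\max\{1,\gamma(\FF)/\theta\}$.

Suppose that $\gamma(\FF)/\theta<1$. Then each of the finitely many antichains of $T$ that avoid the root satisfies Kraft's inequality in base $\theta$ strictly. So $T$ is $\theta'$-Kraft for some $\theta'\in[1,\theta)$. This gives $H(\theta')\ge w(T)\ge\Lambda$, contrary to the definition of $\theta_*$.

Hence $f(1+\lambda(L-\kappa))\le\gamma(T)=\gamma(\FF)/\theta$. Now take the infimum over $\FF$.
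\end{proof}

For a bounded open set $F\subseteq\R$ define
\[
\nu(F):=\inf\sum_if(L_i),
\]
where the infimum is over all finite covers of $F$ by bounded open intervals $I_i$, and $L_i$ is the radius (half the length) of $I_i$.

\begin{proposition}\label{LinePotential}
The function $\nu$ is a $\theta_*$-potential on $\R$.
\end{proposition}

\begin{proof}
Clearly $\nu$ is finite, monotone, finitely subadditive and translation invariant. It vanishes on $\emptyset$ and is at least $1$ on non-empty sets.

Consider a finite cover $(I_i)$ of $F$. If two of the intervals meet, replace them by their union. Its radius is at most the sum of their radii, so by Lemma~\ref{Cost} the total cost does not increase. We may therefore assume that the $I_i$ are pairwise disjoint. A closed interval contained in $F$ is connected, so it lies in a single $I_i$. Consequently
\[
P(F)\subseteq\bigcup_iP(I_i).
\]
If $L_i\le\kappa$, then $P(I_i)$ is empty. Otherwise it is an open interval of radius $1+\lambda(L_i-\kappa)$. Lemma~\ref{Cost} now gives $\nu(P(F))\le\sum_if(L_i)/\theta$, and we take the infimum over covers.
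\end{proof}

Theorem~\ref{Principle} and Proposition~\ref{LinePotential} prove Item~1 of Theorem~\ref{Main}.

\section{Tightness of the Threshold and Some Extensions}\label{Tight}

In this section we construct small winning sets. This completes the proof of Theorem~\ref{Main}, and we then prove Theorem~\ref{Normed}.

\subsection{Small Winning Sets}

\begin{proposition}\label{Small}
Assume $\lambda\kappa<1$, and let $\theta\in(\theta_*,1/\lambda)$. There is a compact set $K\subseteq\R$, covered for every $n$ by $O(\theta^n)$ intervals of radius $\lambda^n$, such that for every $d\ge1$ the set
\[
\bigcup_{q\in\Q^d}\ \bigcup_{0<r\in\Q}(q+rK^d)
\]
is $(\alpha,\beta)$-winning in $\R^d$ with the supremum norm.
\end{proposition}

\begin{proof}
Let $T$ be the tree in Item~2 of Lemma~\ref{Optimal}, and write $H:=H(\theta)$. Define $\kappa'$ by $1/H=1-\lambda\kappa'$. Corollary~\ref{Bounds} gives $H>\Lambda$, so $\kappa<\kappa'<1/\lambda$. Put $L(v):=w(T_v)/H\ge1$. Splitting off the root of $T_v$ gives
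\begin{equation}\label{Children}
\lambda\sum_{u\text{ child of }v}L(u)=L(v)-1+\lambda\kappa'.
\end{equation}

Assign to each vertex $v$ a closed interval $J_v$ of radius $\lambda^{|v|}L(v)$, as follows. The root receives $[-1,1]$. The intervals of the children of $v$ are laid end to end, so that their union is an interval concentric with $J_v$. By \eqref{Children} this union has radius $\lambda^{|v|}(L(v)-1+\lambda\kappa')$, so it is contained in $J_v$. Let
\[
K:=\bigcap_{n\in\N}\ \bigcup_{|v|=n}J_v.
\]
For $|v|=n$, the interval $J_v$ is covered by $\lceil L(v)\rceil\le2L(v)$ intervals of radius $\lambda^n$. The covering assertion follows from
\[
\sum_{|v|=n}L(v)=\frac1H\sum_{j\ge0}N_{n+j}\lambda^j\le\frac{\theta^n}{H(1-\lambda\theta)}.
\]

We describe the strategy first for $d=1$. After the opening move, Player I chooses rationals $r$ and $q$ with
\[
(\kappa/\kappa')r_0\le r\le r_0,\qquad|y_0-q|\le r.
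\]
She maintains the property that $y_n\in q+rJ_v$ for some $v$ of depth $n$. Given such a $v$, let $a$ be the center of $q+rJ_v$. She takes $x_n$ to be the point nearest to $y_n$ subject to
\[
|x_n-a|\le r\lambda^n(L(v)-1).
\]
Such a point exists because $L(v)\ge1$. The move is legal because $|x_n-y_n|\le r\lambda^n\le r_n$. By \eqref{Rules}, every reply satisfies
\[
|y_{n+1}-a|\le r\lambda^n(L(v)-1)+\kappa r_0\lambda^{n+1}\le r\lambda^n(L(v)-1+\lambda\kappa').
\]
So $y_{n+1}\in q+rJ_u$ for some child $u$ of $v$. The outcome therefore lies in $q+rK$.

For the supremum norm, \eqref{Rules} is a separate condition on each coordinate. She plays the strategy above in each coordinate, using the same $r$.
\end{proof}

\begin{proof}[Proof of Item 2 of Theorem~\ref{Main}]
Item~1 gives $\delta_\R(\alpha,\beta)\ge\delta_*$. If $\lambda\kappa\ge1$, then $\delta_*=1$ and $\R$ itself is the required set. Otherwise Proposition~\ref{Small} gives $\delta_\R(\alpha,\beta)\le\log\theta/\log(1/\lambda)$ for all $\theta\in(\theta_*,1/\lambda)$. Hence $\delta_\R(\alpha,\beta)=\delta_*$, and Lemma~\ref{Attained} provides a winning set of this dimension.
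\end{proof}

\subsection{Normed Spaces}

We use two known facts. The first is due to Kneser \cite{Kneser} for the Euclidean norm and to Stach\'o \cite{Stacho} in general. A short proof is included in Appendix~\ref{KneserProof}.

\begin{lemma}\label{KneserLemma}
For any norm on $\R^d$, any bounded open set $G$, and any $t\in(0,1]$,
\[
\vol(G+t\B)\ge t^d\vol(G+\B).
\]
\end{lemma}

\begin{theorem}[Rogers (1963, \cite{Rogers})]\label{RogersTheorem}
There is an absolute constant $C_0\ge1$ such that every Euclidean ball of radius $R>1$ in $\R^d$ is covered by at most $C_0d^{5/2}R^d$ closed unit balls.
\end{theorem}

Rogers states this for $d\ge9$. For $d\le8$ it follows from the elementary bound $(2R+1)^d$.

\begin{proof}[Proof of Theorem~\ref{Normed}]
If $\kappa\ge1/\lambda$, then $s=d$, and all three items follow from Example~\ref{Trivial}. Assume $1<\kappa<1/\lambda$.

\emph{Item 1.} Apply Lemma~\ref{KneserLemma} with $G=\lambda E(F)$ and $t=\lambda\kappa$. Since $E(F)+\kappa\B\subseteq F$,
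\[
\vol(P(F))\le(\lambda\kappa)^{-d}\vol\bigl(\lambda E(F)+\lambda\kappa\B\bigr)\le\kappa^{-d}\vol(F).
\]
So volume is a $\kappa^d$-potential, and Theorem~\ref{Principle} applies.

\emph{Item 2.} The set $K^d$ of Proposition~\ref{Small} is covered by $O(\theta^{dn})$ cubes of radius $\lambda^n$. Hence $\delta_X(\alpha,\beta)\le d\delta_*$. If $\kappa$ is an integer, then $\theta_*=\kappa$ by Corollary~\ref{Bounds}, and $d\delta_*=s$.

\emph{Item 3.} Let $\kappa'>\kappa$, and cover $\kappa'\B$ by the balls $c_j+\B$ for $1\le j\le M$, where $M\le C_0d^{5/2}(\kappa')^d$. The set
\[
K':=\Bigl\{\sum_{n\ge1}\lambda^nc_{j_n}\ \Big|\ j_n\in\{1,\dots,M\}\Bigr\}
\]
is covered by $M^n$ balls of radius $O(\lambda^n)$. Player I chooses a rational $r\in[(\kappa/\kappa')r_0,r_0]$ and a legal center $x_0\in\Q^d$. By \eqref{Rules}, the vector $(y_{n+1}-x_n)/(r\lambda^{n+1})$ lies in $\kappa'\B$, and hence in some $c_j+\B$. She plays $x_{n+1}:=x_n+r\lambda^{n+1}c_j$, which is within $r\lambda^{n+1}\le r_{n+1}$ of $y_{n+1}$.

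The outcome lies in $x_0+rK'$. So a countable union of scaled translates of $K'$ is winning, and $\delta_X(\alpha,\beta)\le\log M/\log(1/\lambda)$. Letting $\kappa'\downarrow\kappa$ proves the claim with $C=\log C_0$.
\end{proof}

\begin{remark}\label{Gap}
Suppose that the Euclidean unit ball contains $m$ balls of radius $\beta$ with disjoint interiors. Their centers lie in $(1-\beta)\B$, and a ball of radius less than $\beta$ contains at most one of them. As $(1-\beta)/\beta=(1-\alpha)\kappa$, Theorem~\ref{RogersTheorem} gives
\[
\log m\le d\log\max\{1,(1-\alpha)\kappa\}+O(\log d).
\]
For $1<\kappa\le1/\lambda$, the threshold has $d\log\kappa+O(\log d)$ in place of $\log m$.
\end{remark}

For $d\ge2$ and non-integer $\kappa\in(1,1/\lambda)$ we do not determine the exact threshold. In particular, we do not know whether the upper bound $d\delta_*$ for the supremum norm is always attained.

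\section{Schmidt Games on Complete Metric Spaces}\label{Metric}

In this section we prove Theorem~\ref{Fractional}, and show that it does not extend to subgames.

\subsection{Fractional Packings}

\begin{proof}[Proof of Theorem~\ref{Fractional}]
Player II opens with $B_0:=\widetilde B$. Choose $s$ with $\dimH(S)<s<\log m/\log(1/\lambda)$, so that $m\lambda^s>1$. Let $q(n)$ be the number of non-squares in $\{0,\dots,n-1\}$, and let $\varepsilon_j:=\alpha(1-\beta)\rho_{j^2}$. Since $q(j^2)=j^2-j$ and $m\lambda^s>1$, there is $j_0$ such that
\[
m^{-q(j^2)}\le\varepsilon_{j+1}^s\qquad\text{for all }j\ge j_0.
\]
Cover $S$ by balls $\cb(z_i,u_i)$ with $0<u_i<\varepsilon_{j_0}$ and $\sum_iu_i^s<1$. Let $j_i\ge j_0$ satisfy $\varepsilon_{j_i+1}\le u_i<\varepsilon_{j_i}$, and put $n_i:=j_i^2$. Then $\sum_im^{-q(n_i)}<1$. Along a play, define
\[
\varphi_i(n):=m^{q(n)-q(n_i)}\,\mathbf 1\{z_i\in\inte B_n\},\qquad\Phi_n:=\sum_i\varphi_i(\min\{n,n_i\}).
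\]
We have $\Phi_0<1$. Player II ensures $\Phi_{n+1}\le\Phi_n$ as follows. The terms with $n_i\le n$ do not change in round $n$, so only the other terms need to be considered.
\begin{itemize}
\item If $n$ is a square, he plays $B_{n+1}:=\cb(x_n,\rho_{n+1})$, concentric with $A_n$. Here $q(n+1)=q(n)$, so no term increases.
\item If $n$ is not a square, he considers the list that the hypothesis provides inside $A_n$. If $z_i\notin\inte B_n$, then $\varphi_i(n+1)=0$ for every ball on the list. If $z_i\in\inte B_n$, then $\varphi_i(n+1)$ equals $m\varphi_i(n)$ for at most a fraction $1/m$ of the list, and is $0$ for the rest. So the average of $\Phi_{n+1}$ over the list is at most $\Phi_n$. He plays a ball that minimizes $\Phi_{n+1}$.
\end{itemize}
Suppose that the outcome lies in $\cb(z_i,u_i)$, and let $n=n_i$. As $n$ is a square, the outcome is within $\alpha\beta\rho_n$ of $x_n$. Therefore
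\[
\dist(z_i,x_n)\le u_i+\alpha\beta\rho_n<\alpha(1-\beta)\rho_n+\alpha\beta\rho_n=\alpha\rho_n.
\]
So $z_i\in\inte A_n\subseteq\inte B_n$, and $\Phi_n\ge\varphi_i(n_i)=1$, a contradiction. Hence the outcome is not in $S$.
\end{proof}

\begin{example}
Let $X$ be the Euclidean plane and let $\beta=0.48$. Among any three points in a disc of radius $0.52$, two are at distance at most $0.52\sqrt3<2\beta$. So Theorem~\ref{Packing} allows only $m=2$. Now center five discs of radius $\beta$ at the vertices of a regular pentagon of circumradius $0.52$. Non-adjacent discs are disjoint, because $1.04\sin72^\circ>2\beta$. No point lies in three of the discs, so Theorem~\ref{Fractional} applies with $m=\frac52$.
\end{example}

\subsection{Subgames of \texorpdfstring{$(\alpha,\beta)$}{(alpha,beta)}-Schmidt Games}

In a \emph{subgame}, each move, including the opening, is restricted to a non-empty collection of balls that may depend on the history. Bella\"iche and Rosenzweig \cite[Section 6.3]{BR} prove the packing bound for subgames in complete doubling spaces, provided that Player II always has $m$ admissible replies with disjoint interiors. They conjecture that the doubling assumption is unnecessary. A subgame may forbid the concentric moves used above, and this leads to a counterexample.

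\begin{proposition}
Let $\alpha\in(0,1)$ and $\beta\in(0,\frac12]$. In the Banach space $c_0$ there is a subgame of the $(\alpha,\beta)$-Schmidt game in which Player II has two replies with disjoint interiors in every round, and every play has outcome $0$.
\end{proposition}

\begin{proof}
Let $e_0,e_1,\dots$ be the unit vectors. The only opening ball is $\cb(e_0,1)$. The ball $B_n$ will have the form $\cb(\rho_nu,\rho_n)$, where $u=e_0\pm e_1\pm\dots\pm e_n$ has norm $1$.

The only admissible move of Player I is $\cb(\alpha\rho_nu,\alpha\rho_n)$. It is legal, since it shifts the center by $(1-\alpha)\rho_n$. The admissible replies are the two balls $\cb(\rho_{n+1}(u\pm e_{n+1}),\rho_{n+1})$. They are legal, since they shift the center by
\[
\alpha\rho_n\max\{1-\beta,\beta\}=\alpha(1-\beta)\rho_n.
\]
Their centers are $2\rho_{n+1}$ apart, so their interiors are disjoint. Every admissible ball contains $0$.
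\end{proof}

Thus Player I wins this subgame with the target $\{0\}$, although the packing bound $\log2/\log(1/\lambda)$ is positive.

\appendix

\section{Proof of Theorem~\ref{Values}}

\emph{Items 1 and 2.} Everything follows from Corollary~\ref{Bounds}, except the claim that $\theta_*>\kappa$ for non-integer $\kappa\in(1,1/\lambda)$. By Lemma~\ref{Optimal}, for $\theta<1/\lambda$,
\[
H(\theta)\le\frac1{1-\lambda\theta}-\lambda(\theta-\lfloor\theta\rfloor).
\]
The right-hand side is continuous at $\kappa$, where it is less than $\Lambda$. So $H(\theta)<\Lambda$ for some $\theta>\kappa$, which proves the claim.

\emph{Item 3.} Let
\[
W:=1+\sum_{j\ge1}(m^j-1)\lambda^j=\frac1{1-m\lambda}-\frac\lambda{1-\lambda}.
\]
We claim that $\sup_{\theta<m}H(\theta)=W$. For $\theta<m$ and $j\ge1$, a $\theta$-Kraft tree has $N_j\le m^j-1$. This gives one inequality.

For the other, build a tree whose non-root vertices are \emph{ordinary} or \emph{special}.
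\begin{itemize}
\item The root has one special child and $m-2$ ordinary children.
\item A special vertex has one special child and $2m-2$ ordinary children.
\item An ordinary vertex has $m$ ordinary children.
\end{itemize}
Then $N_1=m-1$ and $N_{j+1}=mN_j+m-1$ for $j\ge1$. So $N_j=m^j-1$ for $j\ge1$, and the tree has weight $W$. Give mass $2m^{-|v|}$ to each special vertex $v$, and mass $m^{-|v|}$ to every other vertex. These are masses in the sense of Section~\ref{Trees}.

Let $\Pi$ be a finite antichain not containing the root. If $\Pi$ contains a special vertex, then $\sum_{v\in\Pi}m^{-|v|}$ is less than the mass of $\Pi$. If it does not, then a sufficiently deep special vertex can be added to $\Pi$, so the mass of $\Pi$ is less than $1$. In both cases $\sum_{v\in\Pi}m^{-|v|}<1$. Hence each finite truncation of the tree is $\theta$-Kraft for some $\theta<m$. The weights of the truncations tend to $W$, which proves the claim.

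Now if $\Lambda<W$, then $\theta_*<m$. If $W\le\Lambda\le H(m)=1/(1-m\lambda)$, then strict monotonicity gives $H(\theta)<\Lambda$ for all $\theta<m$, so $\theta_*=m$. If $\Lambda>1/(1-m\lambda)$, then $\kappa>m$, and $\theta_*>m$ by Corollary~\ref{Bounds}.

\emph{Item 4.} Let $m=\lfloor1/\beta\rfloor$, and note that $m<1/\lambda$. Theorems~\ref{Packing} and~\ref{Main} give $\theta_*\ge m$. By Corollary~\ref{Bounds}, $\theta_*\le m$ if $\kappa\le m$, and $\theta_*>m$ if $\kappa>m$.

\emph{Continuity.} At parameters with $\lambda\kappa\ge1$, use the bounds $\min\{\kappa,1/\lambda\}\le\theta_*\le1/\lambda$. At parameters with $\lambda\kappa<1$, we have $H(\theta)<\Lambda$ for $1\le\theta<\theta_*$, and $H(\theta)>\Lambda$ for $\theta_*<\theta<1/\lambda$. For fixed $\theta$, the quantity $H(\theta)$ is a supremum of convex functions of $\lambda$. It is finite on $(0,1/\theta)$, and hence continuous there. So each of these strict inequalities persists under small changes of $(\alpha,\beta)$, and $\theta_*$ is continuous. \qed

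\section{Proof of Lemma~\ref{KneserLemma}}\label{KneserProof}

First consider a finite set $\{g_1,\dots,g_N\}$ in place of $G$. Partition $\bigcup_i(g_i+\B)$ into Borel cells $D_i$ by assigning each point to the nearest $g_i$, with ties broken in favor of the least index. For $y\in D_i$ put $y':=g_i+t(y-g_i)$. For every $j$,
\[
\|y'-g_j\|\ge\|y-g_j\|-(1-t)\|y-g_i\|\ge t\|y-g_i\|=\|y'-g_i\|,
\]
and the second inequality is strict for $j<i$. So $y'\in D_i$. The sets $g_i+t(D_i-g_i)$ are therefore pairwise disjoint. They are contained in $\bigcup_i(g_i+t\B)$, and their total volume is $t^d\vol\bigl(\bigcup_i(g_i+\B)\bigr)$. This proves the inequality for finite sets.

For a non-empty open set $G$, take a dense sequence $(g_i)$ in $G$. Every point of $G+\B$ is at distance less than $1$ from $G$, so $G+\B=\bigcup_i(g_i+\B)$. Apply the finite case to $\{g_1,\dots,g_N\}$ and let $N\to\infty$. \qed

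\end{document}
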